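\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\opt}{\mathsf{OPT}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}

\begin{document}

\begin{frontmatter}
\title{A Fixed-Point Proof for Online Convex Optimization with
Switching Cost and Delayed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit online convex optimization with quadratic switching cost
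when gradients arrive one round late. For $L$-smooth, $\mu$-strongly
convex objectives with interior minimizers, Senapati and Vaze proved
that online multiple gradient descent (OMGD) is
$4(L+5)(1+\frac{4}{\mu})$-competitive. We give a short, self-contained
proof for the same algorithm under the same assumptions, and obtain the
smaller ratio $(4L+9)(1+\frac{4}{\mu})$. The entire trajectory of OMGD,
viewed as one vector, is a fixed point of gradient descent followed by
a shift in time. Descent halves the distance to the minimizer, the
shift does not increase distances, and the switching cost of any
trajectory is half its squared distance from its own shift. The
triangle inequality then compares OMGD directly with any offline
solution. The proof needs no path length, no recursion over time, and
no solution of the offline problem.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In online convex optimization (OCO) \cite{zinkevich}, an algorithm
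commits to an action $\bx_t$ in each round $t=1,\dots,T$ and is charged
$f_t(\bx_t)$ for a convex function $f_t$. In applications such as
server provisioning \cite{lin}, changing the action is also costly. OCO
with quadratic switching cost (OCO-SQ) models this by the further
charge $\frac12\norm{\bx_t-\bx_{t-1}}^2$. Performance is measured by
the competitive ratio against the best offline sequence of actions.

The problem is well understood in the \emph{full information} setting,
in which $f_t$ is seen before $\bx_t$ is chosen. For $\mu$-strongly
convex functions, online balanced descent has ratio
$3+\mathcal{O}(1/\mu)$ \cite{goelwierman}, playing the minimizer of
$f_t$ has ratio $1+4/\mu$ \cite{zhang21}, and the optimal ratio is
$\frac12+\frac12\sqrt{1+4/\mu}$ \cite{goel}.

Senapati and Vaze \cite{sv} studied the \emph{limited information}
setting, in which $\bx_t$ must be computed from gradients of $f_{t-1}$.
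Their main theorem \cite[Thm.~1]{sv} concerns the online multiple
gradient descent (OMGD) algorithm of \cite{zhang17}. It states that if
the functions are also $L$-smooth and have interior minimizers, the
competitive ratio of OMGD is at most
\begin{equation}\label{eq:sv}
4(L+5)+\frac{16(L+5)}{\mu}=(4L+20)\Big(1+\frac4\mu\Big).
\end{equation}
Related models have been studied with multi-round delays and nonlinear
switching costs \cite{pan}, and with one gradient per round and linear
switching cost on the line \cite{shah}.

It is not obvious why \eqref{eq:sv} should hold, since OMGD ignores the
switching cost and always acts on outdated information. Our explanation
is that the delay and the switching cost are described by the same
map, the shift by one round. Delaying an offline solution displaces it
by exactly the amount of movement for which it has already paid. Once
the problem is written in terms of this map, the theorem takes a few
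lines.

\textbf{Notation:} Vectors are bold, $\norm{\cdot}$ is the Euclidean
norm, and $\Pi_{\mathcal{Y}}$ is the Euclidean projection onto a closed
convex set $\mathcal{Y}$. A \emph{trajectory}
$\bu=(\bu_1,\dots,\bu_T)$ is treated as a single vector of
$\mathbb{R}^{dT}$, so that $\norm{\bu}^2=\sum_{t=1}^T\norm{\bu_t}^2$.

\section{Contributions}

\subsection{Quadratic Switching Cost}

\begin{enumerate}
\item We write OMGD as a single fixed-point equation \eqref{eq:fixed},
and deduce \eqref{eq:sv} with $4L+9$ in place of $4L+20$
(Theorem~\ref{thm:main}). The step size, the number of gradient steps
and the assumptions are those of \cite{sv}, and the bound holds against
every comparator. No result from the cited papers is assumed.

\item The same computation covers the extension to boundary minimizers
in \cite{sv} (Remark~\ref{rem:boundary}). When $L=\mu$, its constant is
the best one that follows from halving the distance to the previous
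minimizer (Remark~\ref{rem:sharp}).
\end{enumerate}

We do not revisit the other results of \cite{sv}, which concern lower
bounds, dynamic regret and linear switching cost.

\subsection{Comparison with prior work}

We know of two earlier proofs of \eqref{eq:sv}. Both pass through the
squared path length
$\cP_{2,T}^\star=\sum_{t=2}^T\norm{\bx_t^\star-\bx_{t-1}^\star}^2$ of
the minimizers $\bx_t^\star$ of $f_t$. They first bound the tracking
error, the hitting cost and the switching cost of OMGD in terms of
$\cP_{2,T}^\star$ \cite[Lemmas~1--4]{sv}. This stage sums a recursion
for the tracking error, as in \cite{mokhtari,zhang17}; see
\cite[Thm.~2.1]{hadiji} for a general version.

The second stage relates $\cP_{2,T}^\star$ to the offline cost. The
first proof \cite[Lemma~5]{sv} does so by solving a quadratic program,
using Gershgorin's theorem and sign and norm estimates for the inverse
of a tridiagonal matrix. The second proof \cite[Remark~6]{sv}, the
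simplest that we are aware of, invokes instead the competitive analysis
of another algorithm, the one that plays $\bx_t^\star$ in round $t$
\cite[Thm.~2]{zhang21}. Our proof has no intermediate benchmark. The
chain of triangle inequalities \eqref{eq:key}, followed by one use of
Cauchy--Schwarz, bounds the tracking error by the comparator's cost.
Table~\ref{tab:comparison} summarizes the differences.

\begin{table}[!htb]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & \cite[Thm.~1]{sv} & \cite[Remark~6]{sv} with \cite{zhang21}
 & this work\\ \hline
gradient step contracts & used & used & used\\ \hline
recursion over rounds & used & used & not needed\\ \hline
path length of minimizers & used & used & not needed\\ \hline
offline cost handled by & spectral analysis
 & analysis of a second algorithm & Cauchy--Schwarz\\ \hline
coefficient of $1+4/\mu$ & $4L+20$ & $4L+20$ & $4L+9$\\ \hline
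\end{tabular}
\caption{Ingredients of the three proofs.}
\label{tab:comparison}
\end{table}

Our contribution is the fixed-point formulation of this problem and the
direct comparison that it permits. The tools are classical.
Lemma~\ref{lem:halving} is the contraction used in \cite{sv}, which
comes from \cite[Lemma~5]{zhang17}, and we prove it by Mairal's
surrogate argument \cite[Prop.~2.3]{mairal}. Inequality \eqref{eq:key}
is modelled on the standard estimate for the distance to the fixed
point of a contraction \cite{palais}. Treating a delay as an operator
of gain one on whole signals is the small-gain viewpoint of control
theory \cite{zames}. The weighting that produces $1+4/\mu$ is the one
behind \cite[Thm.~2]{zhang21}, and we bound the movement of OMGD by way
of the minimizer, as in \cite[Lemma~3]{sv}.

\section{Problem Setting}

Let $\cX\subseteq\mathbb{R}^d$ be closed and convex, and let
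$\bx_0\in\cX$ be the common starting point of all algorithms. We keep
the two assumptions of \cite{sv}.

\begin{assumption}\label{ass:info}
To choose $\bx_t$, an online algorithm may evaluate $\nabla f_{t-1}$ at
several points. It learns nothing about $f_t$ beforehand.
\end{assumption}

\begin{assumption}\label{ass:f}
There are constants $0<\mu\le L$ such that each
$f_t:\cX\to[0,\infty)$ satisfies
\begin{equation}\label{eq:sandwich}
\frac\mu2\norm{\bw-\bz}^2\le
f_t(\bw)-f_t(\bz)-\ip{\nabla f_t(\bz)}{\bw-\bz}
\le\frac L2\norm{\bw-\bz}^2
\qquad\text{for all }\bw,\bz\in\cX.
\end{equation}
\end{assumption}

For a trajectory $\bu\in\cX^T$, define the total hitting cost and the
\emph{shift} by
\[
F(\bu):=\sum_{t=1}^T f_t(\bu_t),\qquad
S\bu:=(\bx_0,\bu_1,\dots,\bu_{T-1}).
\]
With $\bu_0:=\bx_0$, the OCO-SQ cost of $\bu$ is
\[
C(\bu):=\sum_{t=1}^T\Big(f_t(\bu_t)+\frac12\norm{\bu_t-\bu_{t-1}}^2\Big)
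=F(\bu)+\frac12\norm{\bu-S\bu}^2 .
\]
Let $C_\opt:=\min_{\bu\in\cX^T}C(\bu)$. The competitive ratio
$\mathrm{cr}_\cA$ of an algorithm $\cA$ is the least $r$ such that its
cost is at most $r\,C_\opt$ on every instance.

The vector $S\bu-S\bw$ is obtained from $\bu-\bw$ by deleting the last
block and prepending a zero block. Hence
\begin{equation}\label{eq:shift}
\norm{S\bu-S\bw}\le\norm{\bu-\bw}.
\end{equation}
Adding over $t$ shows that $F$ satisfies \eqref{eq:sandwich} on $\cX^T$
with the same $\mu$ and $L$. Its minimizer is
$\bx^\star=(\bx_1^\star,\dots,\bx_T^\star)$, where $\bx_t^\star$
minimizes $f_t$ over $\cX$, and we write $F^\star:=F(\bx^\star)\ge0$.
Finally, if $\bp$ minimizes a differentiable $m$-strongly convex
function $h$ over $\cX^T$, then $\ip{\nabla h(\bp)}{\bw-\bp}\ge0$, and
so
\begin{equation}\label{eq:growth}
h(\bw)-h(\bp)\ge\frac m2\norm{\bw-\bp}^2
\qquad\text{for all }\bw\in\cX^T.
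\end{equation}

\section{Algorithm}

Algorithm~\ref{alg:omgd}, denoted $\cA_o$, is OMGD with the parameters
of \cite{sv}. It conforms to Assumption~\ref{ass:info}.

\begin{algorithm}[H]
\caption{OMGD \cite{zhang17,sv}, with
$K=\big\lceil\frac{L+\mu}{2\mu}\ln4\big\rceil$}
\label{alg:omgd}
\begin{algorithmic}[1]
\STATE Play $\bx_1=\bx_0$.
\FOR{$t=2,\dots,T$}
\STATE Starting from $\bz=\bx_{t-1}$, repeat $K$ times:
$\bz\leftarrow\Pi_{\cX}\big(\bz-\frac1L\nabla f_{t-1}(\bz)\big)$.
\STATE Play $\bx_t=\bz$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $G(\bz):=\Pi_{\cX^T}\big(\bz-\frac1L\nabla F(\bz)\big)$ be the
projected gradient step for $F$. The gradient and the projection both
act block by block, so $G$ performs one step for $f_t$ on block $t$.
If $\bx=(\bx_1,\dots,\bx_T)$ is the trajectory of $\cA_o$, then block
$t$ of $G^K(\bx)$ is $\bx_{t+1}$ for each $t<T$. Together with
$\bx_1=\bx_0$, this gives the fixed-point equation
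\begin{equation}\label{eq:fixed}
\bx=S\by,\qquad\text{where }\by:=G^K(\bx).
\end{equation}

\section{Quadratic Switching Cost}

\subsection{Competitive Ratio}

We need one standard fact about gradient descent.

\begin{lemma}\label{lem:halving}
Under Assumption~\ref{ass:f},
$\norm{\by-\bx^\star}\le\frac12\norm{\bx-\bx^\star}$.
\end{lemma}

\begin{proof}
Fix $\bz\in\cX^T$. Completing the square shows that $\bz^+:=G(\bz)$
minimizes the $L$-strongly convex function
$Q(\bw):=F(\bz)+\ip{\nabla F(\bz)}{\bw-\bz}+\frac L2\norm{\bw-\bz}^2$
over $\cX^T$. By \eqref{eq:sandwich},
$0\le (Q-F)(\bw)\le\frac{L-\mu}2\norm{\bw-\bz}^2$. Adding
\eqref{eq:growth} for $Q$ and for $F$ gives
\[
\frac{L+\mu}2\norm{\bz^+-\bx^\star}^2
\le(Q-F)(\bx^\star)-(Q-F)(\bz^+)
\le\frac{L-\mu}2\norm{\bz-\bx^\star}^2 .
\]
Thus $K$ steps multiply the squared distance to $\bx^\star$ by at most
$\big(1-\frac{2\mu}{L+\mu}\big)^K\le
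\exp\big(-\frac{2\mu K}{L+\mu}\big)\le\frac14$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:f} holds and that every $\bx_t^\star$
lies in the interior of $\cX$. Let $R:=(4L+9)(1+\frac4\mu)$. Then the
trajectory $\bx$ of OMGD satisfies $C(\bx)\le R\,C(\bu)$ for every
$\bu\in\cX^T$. In particular,
\[
\mathrm{cr}_{\cA_o}\le R<4(L+5)+\frac{16(L+5)}{\mu}.
\]
\end{theorem}

\begin{proof}
Put $e:=\norm{\bx-\bx^\star}$, $a:=\norm{\bu-\bx^\star}$ and
$b:=\norm{\bu-S\bu}$. Go from $\bx=S\by$ to $\bx^\star$ by way of
$S\bu$ and $\bu$, and apply \eqref{eq:shift} and then
Lemma~\ref{lem:halving}:
\begin{equation}\label{eq:key}
e\le\norm{S\by-S\bu}+b+a\le\norm{\by-\bu}+b+a\le\frac e2+2a+b .
\end{equation}
So $e\le2(2a+b)$. By Cauchy--Schwarz and \eqref{eq:growth} for $F$,
\begin{equation}\label{eq:comparator}
\frac{e^2}8\le\frac{(2a+b)^2}2
\le\Big(\frac4\mu+1\Big)\Big(\frac\mu2a^2+\frac12b^2\Big)
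\le\Big(1+\frac4\mu\Big)\big(C(\bu)-F^\star\big).
\end{equation}
For OMGD itself, \eqref{eq:shift} and Lemma~\ref{lem:halving} give
$\norm{\bx-S\bx}=\norm{S\by-S\bx}\le\norm{\by-\bx}\le\frac32e$. The
minimizers are interior, so $\nabla F(\bx^\star)=\mathbf 0$, and
\eqref{eq:sandwich} yields
\begin{equation}\label{eq:alg}
C(\bx)-F^\star\le\frac L2e^2+\frac12\Big(\frac32e\Big)^2
=(4L+9)\,\frac{e^2}8 .
\end{equation}
Hence $C(\bx)-F^\star\le R\,(C(\bu)-F^\star)$. The claim follows
because $R\ge1$ and $F^\star\ge0$.
\end{proof}

\subsection{Discussion}

The proof is now complete. The two remarks below are not needed for it.

\begin{rem}[Boundary minimizers]\label{rem:boundary}
The interior assumption was used only in \eqref{eq:alg}. Without it,
the right side of \eqref{eq:alg} gains the term
$\norm{\nabla F(\bx^\star)}\,e$. This term is harmless in two cases.

(a) Suppose, as in \cite[Remark~2]{sv}, that
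$\sum_t\norm{\nabla f_t(\bx_t^\star)}^2\le\gamma\,\cP_{2,T}^\star$. By
\eqref{eq:shift},
$\cP_{2,T}^\star\le\norm{\bx^\star-S\bx^\star}^2\le(2a+b)^2$, so the
extra term is at most $2\sqrt\gamma\,(2a+b)^2$. By
\eqref{eq:comparator}, the ratio is at most
$(4L+9+4\sqrt\gamma)(1+\frac4\mu)$. The corresponding bound in
\cite{sv} has $20$ in place of $9$.

(b) Suppose instead that each $f_t$ is non-negative and $L$-smooth on
all of $\mathbb{R}^d$. Evaluating $F$ at
$\bx^\star-\frac1L\nabla F(\bx^\star)$ gives the familiar self-bounding
inequality $\norm{\nabla F(\bx^\star)}^2\le2LF^\star$
(cf.~\cite{srebro}). With $E:=(4L+9)e^2/8$, the extra term is then at
most $2\sqrt{F^\star E}$. Cauchy--Schwarz and \eqref{eq:comparator}
give
\[
C(\bx)\le\big(\sqrt{F^\star}+\sqrt E\big)^2
\le(1+R)\Big(F^\star+\frac ER\Big)\le(1+R)\,C(\bu).
\]
Since $1+R$ is smaller than \eqref{eq:sv}, that bound holds in this
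case wherever the minimizers lie.
\end{rem}

\begin{rem}[Sharpness of the argument]\label{rem:sharp}
The proof of Theorem~\ref{thm:main} applies to any algorithm with
$\bx_1=\bx_0$ and
$\norm{\bx_{t+1}-\bx_t^\star}\le\frac12\norm{\bx_t-\bx_t^\star}$ for
$t<T$: take $\by=(\bx_2,\dots,\bx_T,\bx_T^\star)$. For this class of
algorithms, $R$ cannot be lowered when $L=\mu$. Let $\cX=\mathbb{R}$,
$x_0=x_1=0$ and $f_t(x)=\frac\mu2(x-(-1)^t)^2$. The rule
$x_{t+1}=x_t-\frac3{2\mu}f_t'(x_t)$ belongs to the class and produces
$x_t=-3(-1)^t+6(-\frac12)^t$ for $t\ge1$, so its cost per round tends
to $8\mu+18$. The comparator $u_t=\frac{\mu}{\mu+4}(-1)^t$ pays
$\frac{2\mu}{\mu+4}$ in each round after the first. As $T\to\infty$,
the ratio of the costs tends to $(4\mu+9)(1+\frac4\mu)=R$. We do not
claim that $R$ is the exact ratio of OMGD itself, but its order in $L$
and $\mu$ is correct by \cite[Lemma~6]{sv}.
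\end{rem}

\section{Conclusion}

We reproved the competitive ratio bound of Senapati and Vaze for OMGD,
with a smaller constant, by treating the whole trajectory as one
vector. In that space the algorithm is the equation
$\bx=S\,G^K(\bx)$, and the switching cost is
$\frac12\norm{\bu-S\bu}^2$. The bound follows because $G^K$ halves the
distance to the minimizer and $S$ does not increase distances.

\end{document}
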